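# Minimax-Optimal Distributed Function-on-Function Geometric Quantile Regression without Smoothing

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the function-on-function geometric quantile regression model of Li, Wan, Yu and Zhou when $N=nK$ observations are stored on $K$ machines. With $L_X$ predictor components, one round of updates gives prediction error $\sqrt{L_X/N}+(L_X/n)^{p/2}$, apart from the approximation error. Here $p\ge2$ is the order of a finite negative moment of the residual norm. The bound contains neither the response dimension nor a bandwidth. It needs only $L_X=o(n)$, and no positive moment of the response. Further rounds increase the exponent $p/2$ geometrically. Combined with a distributed subspace estimate that needs no eigengaps, the method attains the minimax rate in both the operator norm and the prediction norm.

Geometric quantiles extend quantiles to random vectors and curves (Chaudhuri, 1996; Chakraborty and Chaudhuri, 2014). Li, Wan, Yu and Zhou, henceforth LWYZ, model the conditional geometric quantile by an operator with nonlinear links. Their main result is Theorem 4, which we quote from Section S10.3 of their supplement. It bounds the error after one update round by

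$$
O_p\left(\frac{\bar L}{\sqrt n\,h_n}\sqrt{\frac{\bar L^{2\mathcal V}}{n}+\kappa_n^2+a_n^2}+\sqrt{\frac{\bar L^{2\mathcal V}}{N}+\kappa_n^2+a_n^2}+h_n^p\right).\tag{0.1}
$$

Here $\bar L=\max(L_X,L_Y)$ is the larger truncation level, $\mathcal V\ge1$ is an entropy exponent, $\kappa_n$ is the basis error and $a_n$ is the truncation error. The exponent $p$ comes from a small-ball bound on the residual, and the bandwidth must satisfy $h_n^2\gg\bar L/\sqrt n$. For every bandwidth, (0.1) is at least of order

$$\bar L/\sqrt N+(\bar L^2/n)^{p/(p+1)}.$$

Under the assumptions in Section 1, we replace these two terms by

$$\sqrt{L_X/N}+(L_X/n)^{p/2}\tag{0.2}$$

and prove a minimax lower bound that matches the resulting nonparametric rates.

Section 1 gives the model and Section 2 the algorithms. Section 3 discusses earlier work, and Section 4 states the results. Sections 5–7 contain the lemmas and proofs.

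## 1 Preliminaries

### 1.1 Model and Assumptions

Let $X$ and $Y$ take values in separable Hilbert spaces $\mathcal H_X$ and $\mathcal H_Y$. Each machine holds $n$ observations, and all $N$ observations are independent copies of $(X,Y)$. Let $\Sigma=\mathbb E(X\otimes X)$ have eigenvalues $\lambda_1\ge\lambda_2\ge\cdots$, and put $\|a\|_\Sigma^2=\langle a,\Sigma a\rangle$. For a sequence $\theta=(\theta_i)$ in $\mathcal H_X$, write

$$\theta x=(\langle\theta_i,x\rangle)_i\in\ell^2,\qquad\|\theta\|_2^2=\sum_i\|\theta_i\|^2,\qquad\|\theta\|_\Sigma^2=\sum_i\|\theta_i\|_\Sigma^2 .$$

Fix $\tau\in\mathcal H_Y$ with $\|\tau\|<1$. Let $\rho_\tau(y)=\|y\|+\langle\tau,y\rangle$ and $S(y)=y/\|y\|$. In the model of LWYZ, the conditional geometric $\tau$-quantile is

$$\mathcal O^*(x)=\sum_if_i(\langle\theta_i^*,x\rangle)\phi_i,$$

where the links $f_i$ are known and $(\phi_i)$ is an orthonormal basis of $\mathcal H_Y$. Thus $\varepsilon=Y-\mathcal O^*(X)$ satisfies

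$$\mathbb E[S(\varepsilon)+\tau\mid X]=0.\tag{1.1}$$

We measure errors by the norm $\|\mathcal O\|_{\mathcal X}=\sup_{\|x\|\le1}\|\mathcal O(x)\|$ of LWYZ and by the prediction norm $\|\mathcal O\|_P=(\int\|\mathcal O(x)\|^2dP_X(x))^{1/2}$.

Fix $M\ge1$, $\gamma\in(0,1)$ and a real number $p\ge2$. Put $q=\lceil p\rceil-1$ and $l_0=\lfloor p/2\rfloor+1$.

**B1.** $\mathbb E\|X\|^2\le M$, $\|\theta^*\|_2\le M$, and $\|\langle a,X\rangle\|_{L^{2q+2}}\le M\|a\|_\Sigma$ for all $a\in\mathcal H_X$.

**B2.** Each $f_i$ has $f_i(0)=0$ and continuous derivatives of orders $1,\dots,q+2$ bounded by $M$. Moreover, $|f_i'|\ge\gamma$ on $[-2M^4,2M^4]$.

**B3.** $\sup_y\mathbb E[\|Y-y\|^{-p}\mid X=x]\le M$ for almost every $x$.

**B4.** Let $\varepsilon'$ be a copy of $\varepsilon$ that is conditionally independent of it given $X$. Then $\mathbb P(\mathcal E\mid X)\ge\gamma$, where

$$\mathcal E=\{|\langle S(\varepsilon),S(\varepsilon')\rangle|\le1-\gamma,\ \ \max(\|\varepsilon\|,\|\varepsilon'\|)\le1/\gamma\}.$$

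Conditions like B3 are standard for geometric medians (Cardot et al., 2013). B4 quantifies the requirement that the residual not lie on a line.

For example, let $\varepsilon$ be independent of $X$ and equal to a shifted Gaussian or Student process of infinite rank, the Cauchy process included. Then B3 and B4 hold for every $p$ with suitable constants. For B3, project onto more than $p$ Gaussian coordinates, which have a bounded density. Gaussian predictors satisfy B1 for every $p$, and the identity and $\tanh$ links satisfy B2 for every $p$.

### 1.2 Sieve Spaces

Let $V\subset\mathcal H_X$ be a subspace of dimension at most $L=L_X$, with orthogonal projection $\Pi$, such that

$$\lambda_V=\inf\{\|a\|_\Sigma^2:a\in V,\ \|a\|=1\}>0.$$

Let $(\tilde\phi_i)_{i\le L_Y}$ be orthonormal, where $L_Y=\infty$ is allowed. Define

$$\mathcal S=\{\theta:\ \theta_i\in V,\ \theta_i=0\text{ for }i>L_Y,\ \|\theta\|_2<\infty\},\qquad\mathcal O_\theta(x)=\sum_{i\le L_Y}f_i(\langle\theta_i,x\rangle)\tilde\phi_i .$$

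The loss at $z=(x,y)$ is $\ell(\theta;z)=\rho_\tau(y-\mathcal O_\theta(x))$. Put $\theta_i^\circ=\Pi\theta_i^*$ for $i\le L_Y$ and $\theta_i^\circ=0$ otherwise. The approximation error is

$$\mathcal A=\|\theta^*-\theta^\circ\|_\Sigma+\beta,\qquad\beta=\sum_{i\le L_Y}\|\theta_i^*\|\,\|\tilde\phi_i-\phi_i\|.$$

For a known response basis, $\beta=0$. For identity links the model can be written in any basis, so no response basis has to be estimated.

The distributed algorithm also uses a known inner product on $V$ whose norm satisfies

$$\tfrac12\|a\|_\Sigma\le\|a\|_\Gamma\le2\|a\|_\Sigma,\qquad a\in V.\tag{1.2}$$

We give $\mathcal S$ the Hilbert norm $\|\theta\|_\Gamma^2=\sum_i\|\theta_i\|_\Gamma^2$.

The objects $V$, $\Gamma$ and $(\tilde\phi_i)$ are either fixed or computed from the first $\lfloor n/2\rfloor$ observations on each machine. Those observations are not used again.

Constants $c,C>0$ depend only on $M,\gamma,p$ and the fixed parameters $T,T_0,\alpha,s$ introduced below. They never depend on $L$, $L_Y$, $n$ or $K$.

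## 2 Algorithms

### 2.1 The Sieve Estimator

Let $\Theta=\{\theta\in\mathcal S:\|\theta\|_2\le M\}$. Given a sample of size $n$ with empirical measure $\mathbb P_n$, a sieve estimator is any measurable $\hat\theta\in\Theta$ such that

$$\mathbb P_n\ell(\hat\theta;\cdot)\le\inf_{\theta\in\Theta}\mathbb P_n\ell(\theta;\cdot)+L/n.\tag{2.1}$$

### 2.2 Distributed Estimation of the Predictor Subspace

Let $\hat\Sigma_k$ be the empirical second-moment operator of the first $\lfloor n/2\rfloor$ predictors on machine $k$, and let $\hat\Sigma=K^{-1}\sum_k\hat\Sigma_k$. For a positive operator $B$, let $[B]_L$ retain its $L$ leading eigenpairs.

**Algorithm 1.** *Input:* an even $L$, a threshold $\lambda>0$ and an integer $T_0\ge1$.

1. Machine $k$ sends $[\hat\Sigma_k]_L$. The center forms $W=[K^{-1}\sum_k[\hat\Sigma_k]_L]_L$.
2. In $T_0-1$ further rounds, apply $\hat\Sigma$ repeatedly to the $L$ leading eigenfunctions of $W$. This determines $A=W\hat\Sigma^{T_0-1}$.
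3. Let $V$ be spanned by the eigenfunctions of $A^*A$ with eigenvalue above $(5\lambda)^{2T_0}$. Put $\|a\|_\Gamma^2=\langle a,Wa\rangle$.

### 2.3 Distributed Updates

Fix a number $T\geq1$ of update rounds, and put

$$m=\Big\lfloor\frac n{8Tq^q}\Big\rfloor,\qquad h=\sqrt{L/m},\qquad\eta=h/L,\qquad\varrho=h^{q/(q+1)}.$$

Given a current estimate $\bar\theta$ and $0\le l\le q$, define the $l$-linear map $g_l(z):\mathcal S^l\to\mathcal S$ by

$$\langle g_l(z)[d_1,\dots,d_l],d_0\rangle_\Gamma=I_l(z)\,D^{l+1}\ell(\bar\theta;z)[d_0,\dots,d_l].$$

Here $I_l=1$ if $l\le p/2$, and $I_l(z)=\mathbb I\{\|y-\mathcal O_{\bar\theta}(x)\|>h\}$ otherwise. In particular, $g_0$ and $g_1$ are the exact gradient and Hessian of the unsmoothed loss.

**Algorithm 2: the local routine $\mathrm{Step}(j)$.** $\mathrm{Step}(0)$ returns $0$. For $j\ge1$:

1. Call $\mathrm{Step}(j-1)$ on disjoint data $q$ times, obtaining $d^{(1)},\dots,d^{(q)}$.
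2. On $m$ unused observations, compute
$$b=-\mathbb P_m\Big\{g_0+\sum_{l=2}^q\frac1{l!}g_l[d^{(1)},\dots,d^{(l)}]\Big\}.$$
3. On $m$ further unused observations $z_1,\dots,z_m$, run $w_i=w_{i-1}-\eta\{g_1(z_i)[w_{i-1}]-b\}$ from $w_0=0$. Return $w_m$.

**Algorithm 3.** Machine 1 computes a sieve estimator $\theta^{(0)}$ from $\lfloor n/4\rfloor$ unused observations. For $t=1,\dots,T$:

1. Broadcast $\bar\theta=\theta^{(t-1)}$.
2. Every machine runs $\mathrm{Step}(q)$ on unused data and sends the output.
3. Average the outputs and project the average onto $\{d:\|d\|_\Gamma\le\varrho\}$. Add the result to $\bar\theta$ to obtain $\theta^{(t)}$.

Return $\tilde{\mathcal O}=\mathcal O_{\theta^{(T)}}$.

One call of $\mathrm{Step}(q)$ uses $2(1+q+\dots+q^{q-1})m\le2q^qm$ observations, so the data suffice. Each update message has the size of a gradient: $L_XL_Y$ numbers, or $L_X$ curves when $L_Y=\infty$.

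## 3 Differences from Existing Methods

**The procedure of LWYZ.** With $T_0=T=1$, each machine sends one spectral summary and one gradient-sized message, as in LWYZ. The bound (0.2) removes the response dimension and the entropy exponent. It replaces $\bar L^2=o(n)$ by $L_X=o(n)$. Its local exponent $p/2$ is unbounded in $p$, whereas the corresponding exponent in (0.1) stays below one. When $V$ is spanned by estimated eigenfunctions, $\mathcal A$ is at most a constant times the basis error plus the truncation error.

LWYZ assume that the population Hessian is bounded below in $\|\cdot\|_2$ (Remark 2 of their supplement). Under B1–B3 the Hessian is at most $C\|\cdot\|_\Sigma^2$, so their condition makes the two parameter norms equivalent. In that case (0.2) also holds in $\|\cdot\|_{\mathcal X}$. Since $\Sigma$ has finite trace, the equivalence forces $X$ to be finite-dimensional. We do not assume it.

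The two sets of assumptions are not nested. We need no entropy condition on the estimated bases, and we derive curvature from B2 and B4. On the other hand, we split the sample, and we require predictor moments and link derivatives whose order grows with $p$. Also, B3 is a uniform, conditional moment version of their small-ball condition. A uniform small-ball bound with exponent $p_0$ gives B3 for every $p<p_0$.

**Functional regression.** Chowdhury and Chaudhuri (2019) estimate conditional geometric quantiles by kernel smoothing. For least squares with pooled data, optimal rates that do not depend on the response dimension are due to Imaizumi and Kato (2018) and, for spectral algorithms, Meunier et al. (2024). The exponents in Theorem 4 are the ones familiar from least squares, and our lower bound follows the construction of Hall and Horowitz (2007) and Imaizumi and Kato (2018).

Least squares separates across response coordinates, whereas $\rho_\tau$ does not. A direct use of vector contraction (Maurer, 2016) costs a factor $\sqrt{L_Y}$. Lemmas 2 and 3 remove this factor by introducing an independent copy of the residual direction. They are combined with the small-ball method of Mendelson (2015) and a quadratic offset as in Liang et al. (2015).

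**Distributed estimation.** Surrogate-loss methods reduce the error by a fixed factor per round (Jordan et al., 2019; Fan et al., 2023). For scalar quantiles, Tan et al. (2022) and Chang et al. (2026) work with smoothed losses. Zhang et al. (2013) remove the leading bias of averaged estimators for smooth losses.

Several ingredients of our algorithms are borrowed. Step 3 of Algorithm 2 is the stochastic Hessian inversion of Agarwal et al. (2017), and Bullins et al. (2021) average stochastic Newton solutions across machines. Inserting independent estimates into a Taylor expansion is a known way to reduce bias; see Koltchinskii and Li (2023). Here these devices are applied to a singular loss with infinitely many outputs, whose higher derivatives may have infinite variance. Algorithm 1 combines the averaging of Bhaskara and Wijewardena (2019) with the power step of Halko et al. (2011).

## 4 Convergence Rates

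The first theorem concerns the sieve estimator itself. It replaces the terms $\bar L/\sqrt n$ and $\bar L^{\mathcal V}/\sqrt n$ in Theorems 1 and 2 of LWYZ by $\sqrt{L_X/n}$.

**Theorem 1.** *Assume B1–B4, and condition on the sieve. For all $n$, $L$, $L_Y$ and $x\ge1$,*

$$\mathbb P\Big\{\|\hat\theta-\theta^\circ\|_\Sigma>x\big(\sqrt{L/n}+\mathcal A\big)\Big\}\le C/x .$$

The next theorem holds for every $n\ge2$ and involves no eigengap.

**Theorem 2.** *Assume B1 and $\lambda\ge(8/L)\sum_{j>L/2}\lambda_j$. With probability at least $1-C/N-CL/(N\lambda)$, the output of Algorithm 1 satisfies (1.2), $\lambda_V\ge\lambda$, and*

$$\|\Sigma^sa\|\le\Big\{(10\lambda)^s+C\,\mathbb I\{s>1\}\|\hat\Sigma-\Sigma\|_{\rm HS}\Big\}\|a\|\qquad(a\perp V,\ 0<s\le T_0).\tag{4.1}$$

Our main result is the counterpart of (0.1). Put

$$\nu_T=1+(p-1)(1+l_0+\dots+l_0^{T-1}),$$

so that $\nu_1=p$ and $\nu_T\ge2^T$.

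**Theorem 3.** *Assume B1–B4 and $L=o(n)$, and suppose that (1.2) holds with probability tending to one. Let $T$ be fixed and $K$ arbitrary, and put*

$$\delta_N=\sqrt{L/N}+(L/n)^{\nu_T/2}+\mathcal A .$$

*Then*

$$\|\tilde{\mathcal O}-\mathcal O^*\|_P=O_p(\delta_N),\qquad\|\tilde{\mathcal O}-\mathcal O^*\|_{\mathcal X}=O_p\big(\lambda_V^{-1/2}\delta_N+\|\theta^*-\theta^\circ\|_2\big).$$

*In particular, the pooled rate is attained whenever $K=O\{(n/L)^{\nu_T-1}\}$. For one round, this condition is $K=O\{(n/L)^{p-1}\}$.*

For the minimax result, let both spaces be infinite-dimensional. Fix the response basis and links satisfying B2. For $\alpha>1$ and $s>0$, let $\mathcal P$ consist of all laws in the model that satisfy B1, B3, B4 and

$$\lambda_j\le Mj^{-\alpha},\qquad\theta_i^*=\Sigma^sa_i\quad\text{with}\quad\sum_i\|a_i\|^2\le M^2 .$$

Write $L_N=N^{1/(2s\alpha+\alpha+1)}$.

**Theorem 4.** *(a) Run Algorithm 1 with an even $L\asymp L_N$, $\lambda=4M(L/2)^{-\alpha}/(\alpha-1)$ and $T_0=\lceil s\rceil$. Run Algorithm 3 with $\tilde\phi_i=\phi_i$ and $L_Y=\infty$. If $L=o(n)$ and $K=O\{(n/L)^{\nu_T-1}\}$, then, uniformly over $\mathcal P$,*

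$$\|\tilde{\mathcal O}-\mathcal O^*\|_{\mathcal X}=O_p\big(L_N^{-s\alpha}\big),\qquad\|\tilde{\mathcal O}-\mathcal O^*\|_P=O_p\big(L_N^{-(s+1/2)\alpha}\big).\tag{4.2}$$

*(b) Let $M$ be large enough and $\gamma$ small enough, depending on $p$, $\alpha$, $\tau$ and the basis. Then*

$$\liminf_{N\to\infty}\ \inf_{\hat{\mathcal O}}\ \sup_{\mathcal P}\ \mathbb P\big\{\|\hat{\mathcal O}-\mathcal O^*\|_{\mathcal X}\ge cL_N^{-s\alpha}\big\}\ge\tfrac12,$$

*where the infimum is over all estimators based on the pooled data. The same holds for $\|\cdot\|_P$ with the rate $L_N^{-(s+1/2)\alpha}$.*

With nonlinear links, LWYZ take $(\phi_i)$ to be the unknown eigenbasis of $\Sigma_Y=\mathbb E(Y\otimes Y)$. The following corollary covers that case. As in their analysis, estimated eigenfunctions are aligned in sign with their targets.

**Corollary 1.** *Fix a law in $\mathcal P$ with $\mathbb E\|Y\|^4<\infty$. Suppose that $\Sigma_Y\phi_i=\lambda_i^Y\phi_i$ with $\lambda_1^Y>\lambda_2^Y>\cdots$, and that*

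$$\sum_i\|\theta_i^*\|/\mathrm{gap}_i<\infty,\qquad\mathrm{gap}_i=\min_{j\ne i}|\lambda_i^Y-\lambda_j^Y|.$$

*Choose an even $L'$ with $\sum_{i>L'/2}\lambda_i^Y\le L'N^{-1/2}$ and a finite $L_Y$ with $\sum_{i>L_Y}\|\theta_i^*\|^2\le L/N$. Apply Step 1 of Algorithm 1 to the responses with rank $L'$, and let $(\tilde\phi_i)_{i\le L_Y}$ be leading eigenfunctions of the result. Under the remaining conditions of Theorem 4(a), the rates (4.2) hold.*

**Remark 1.** In the examples of Section 1.1, $p$ can be any fixed number. One update round is then minimax optimal whenever $n\ge L_NN^\epsilon$ for some $\epsilon>0$. This covers the whole polynomial range in which communication is a constraint, because a machine with $n\le L$ can send its entire sample as $2L$ curves.

**Remark 2.** We do not claim that $\nu_T$ is the best possible exponent. The constants grow quickly with $p$, and the tuning in Theorem 4 uses $\alpha$, $s$ and $M$. As in LWYZ, problem (2.1) is generally nonconvex for nonlinear links.

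## 5 Technical Lemmas

Throughout this section the sieve is fixed. Let $\xi(x)$ be the vector of inner products of $x$ with a $\Sigma$-orthonormal basis of $V$. Then $\mathbb E|\xi(X)|^2\le L$, and $\|dx\|\le\|d\|_\Sigma|\xi(x)|$ for $d\in\mathcal S$. Write

$$v_\theta=\mathcal O_\theta-\mathcal O_{\theta^\circ},\qquad v^\circ=\mathcal O_{\theta^\circ}-\mathcal O^*,\qquad u=S(\varepsilon),\qquad u'=S(\varepsilon').$$

### 5.1 Bounds Free of the Response Dimension

**Lemma 1.** *Under B1 and B2, the following hold.*

*(a) The $L^{2q+2}$ norms of $\|\theta X\|$ and $|\xi(X)|$ are at most $M\|\theta\|_\Sigma$ and $M\sqrt L$, respectively.*

*(b) $\mathbb E[|\langle a,X\rangle|\,\mathbb I\{\|X\|\le2M^3\}]\ge\|a\|_\Sigma/(2M^2)$.*

*(c) $\|v_\theta(x)\|\le M\|(\theta-\theta^\circ)x\|$ and $\|v^\circ(x)\|\le M\|(\theta^\circ-\theta^*)x\|+M\beta\|x\|$. In particular, $\|v^\circ\|_P\le C\mathcal A$.*

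*Proof.* Part (a) is Minkowski's inequality in $L^{q+1}$, applied to a sum of squares.

For (b), put $U=\langle a,X\rangle$. Hölder's inequality gives $\mathbb E|U|\ge\|U\|_{L^2}^3/\|U\|_{L^4}^2\ge\|a\|_\Sigma/M^2$. By the Cauchy–Schwarz and Markov inequalities, the event $\|X\|>2M^3$ contributes at most $\|a\|_\Sigma/(2M^{5/2})$.

Part (c) follows from the Lipschitz property of the links, the bound $\|\theta_i^\circ\|\le\|\theta_i^*\|$, and the identity

$$v^\circ(x)=\sum_i\{f_i(\langle\theta_i^\circ,x\rangle)-f_i(\langle\theta_i^*,x\rangle)\}\phi_i+\sum_{i\le L_Y}f_i(\langle\theta_i^\circ,x\rangle)(\tilde\phi_i-\phi_i).\qquad\square$$

For $v\in\mathcal H_Y$, define

$$\mathcal B(v)=\|\varepsilon-v\|-\|\varepsilon\|+\langle u,v\rangle,\qquad Z(v)=|\langle u',v\rangle|-|\langle u,v\rangle|,\qquad v_\perp=v-\langle u,v\rangle u.$$

Exchanging $\varepsilon$ and $\varepsilon'$ preserves $\mathcal E$ and changes the sign of $Z$. Hence, for every function $v$ of $X$,

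$$\mathbb E[\mathbb I_{\mathcal E}Z(v(X))\mid X]=0.\tag{5.1}$$

**Lemma 2.** *We have $0\le\mathcal B(v)\le\|v\|^2/(2\|\varepsilon\|)$. On $\mathcal E$, for all $v,w\in\mathcal H_Y$ and $0\le\kappa\le\gamma/2$,*

$$2\|v_\perp\|\ge\gamma\|v\|+Z(v),\tag{5.2}$$

$$\mathcal B(v+w)\ge\frac{\kappa\gamma}4\|v\|+\frac\kappa2Z(v)-2\kappa\|w\|-\frac{\kappa^2}{2\gamma}.\tag{5.3}$$

*Proof.* The first two bounds follow from convexity of the norm and concavity of the square root.

On $\mathcal E$ we have $|\langle u',v\rangle|\le(1-\gamma)|\langle u,v\rangle|+\|v_\perp\|$. Since $|\langle u,v\rangle|\ge\|v\|-\|v_\perp\|$, this gives (5.2).

Put $y=\|\varepsilon\|-\langle u,v\rangle$, so that $\|\varepsilon-v\|^2=y^2+\|v_\perp\|^2$. Then

$$\mathcal B(v)\ge\|\varepsilon-v\|-|y|\ge\frac{\|v_\perp\|^2}{2(\|\varepsilon\|+\|v\|)}\ge\kappa\|v_\perp\|-\frac{\kappa^2}2(\|\varepsilon\|+\|v\|).$$

Apply this to $v+w$. Then use $\|(v+w)_\perp\|\ge\|v_\perp\|-\|w\|$, (5.2), $\|\varepsilon\|\le1/\gamma$ and $\kappa\le\gamma/2$ to obtain (5.3). $\square$

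On $\mathcal E$, the right side of (5.3) involves the residuals only through two linear functionals of $v$. The next lemma controls such functionals.

**Lemma 3.** *Fix $x_k\in\mathcal H_X$, $w_k\in\mathcal H_Y$ and 1-Lipschitz functions $\psi_k$, for $k\le n$. Let $\sigma_k$ be independent Rademacher signs. Then*

$$\mathbb E\sup_{\theta\in\mathcal S,\ \|\theta-\theta^\circ\|_\Sigma\le r}\ \sum_k\sigma_k\psi_k(\langle w_k,v_\theta(x_k)\rangle)\le Mr\Big(\sum_k\|w_k\|^2|\xi(x_k)|^2\Big)^{1/2}.$$

*Proof.* We use the following contraction inequality (Meir and Zhang, 2003). If $|F_k(a)-F_k(a')|\le|\tilde F_k(a)-\tilde F_k(a')|$ for all $k,a,a'$, then for any function $F_0$,

$$\mathbb E\sup_a\Big\{F_0(a)+\sum_k\sigma_kF_k(a)\Big\}\le\mathbb E\sup_a\Big\{F_0(a)+\sum_k\sigma_k\tilde F_k(a)\Big\}.$$

A first application removes the $\psi_k$. Put $w_{ki}=\langle w_k,\tilde\phi_i\rangle$. For any $\kappa>0$, the remaining supremum is at most

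$$\kappa r^2+\sum_{i\le L_Y}\sup_{a\in V}\Big\{\sum_k\sigma_kw_{ki}\big[f_i(\langle\theta_i^\circ+a,x_k\rangle)-f_i(\langle\theta_i^\circ,x_k\rangle)\big]-\kappa\|a\|_\Sigma^2\Big\}.$$

Each summand is nonnegative. By a second application, the expectation of the $i$th summand is at most

$$\mathbb E\sup_{a\in V}\Big\{M\sum_k\sigma_kw_{ki}\langle a,x_k\rangle-\kappa\|a\|_\Sigma^2\Big\}=\frac{M^2}{4\kappa}\sum_kw_{ki}^2|\xi(x_k)|^2.$$

Sum over $i$ using Bessel's inequality, and minimize over $\kappa$. $\square$

### 5.2 Supporting Lemmas for Theorem 3

Assume B1–B4 and (1.2). Fix $\bar\theta\in\mathcal S$ and put

$$\Delta=\theta^\circ-\bar\theta,\qquad e=\|\Delta\|_\Gamma,\qquad G_l=\mathbb Eg_l,\qquad H=G_1.$$

Norms of multilinear maps on $\mathcal S$ refer to $\|\cdot\|_\Gamma$. We write $G_l[d^l]$ for $G_l[d,\dots,d]$.

**Lemma 4.** *Suppose that $e\le1$ and $h\le1$.*

*(a) We have $\|G_0\|_\Gamma\le C(e+\mathcal A)$ and $\mathbb E\|g_0\|_\Gamma^2\le CL$. For $1\le l\le q$,*

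$$\|G_l\|\le C,\qquad\mathbb E\|g_l[d_1,\dots,d_l]\|_\Gamma^2\le CLh^{2-2l}\prod_i\|d_i\|_\Gamma^2 .$$

*(b) The operator $H$ is self-adjoint. There are constants $c,\mu>0$ such that $H\succeq\mu I$ whenever $e+\mathcal A\le c$.*

*(c) We have*

$$\Big\|\sum_{l=0}^q\frac1{l!}G_l[\Delta^l]\Big\|_\Gamma\le C\big(\mathcal A+e^p+h^{p-l_0}e^{l_0}\big).$$

*Proof.* For $1\le j\le q+2$ and $y\ne0$, we have $\|D^j\rho_\tau(y)\|\le C\|y\|^{1-j}$. By dominated convergence, $\theta\mapsto\mathcal O_\theta(x)$ is $C^{q+2}$ on every finite-dimensional affine subspace. The coordinates of its $j$th derivative are $f_i^{(j)}(\langle\theta_i,x\rangle)\prod_k\langle d_{k,i},x\rangle$, so that derivative has norm at most $M\prod_k\|d_kx\|$. With $R_\theta=\|y-\mathcal O_\theta(x)\|$, the chain rule gives

$$|D^{l+1}\ell(\theta;z)[d_0,\dots,d_l]|\le C(1+R_\theta^{-l})\prod_{i=0}^l\|d_ix\|,\qquad0\le l\le q+1.\tag{5.4}$$

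Given $X=x$, a fixed Lipschitz path $(y_t)_{0\le t\le1}$ almost surely avoids $Y$. Indeed, $\int_0^1\|Y-y_t\|^{-2}dt$ has finite mean by B3, and it is infinite if the path meets $Y$. We may therefore integrate derivatives along such paths. By (5.4) with $l=1,2$, B3 and Lemma 1(a), the mean gradient and mean Hessian of $\ell$ are $C$-Lipschitz in $\theta$. In the same way,

$$\psi_x(v)=\mathbb E[S(\varepsilon-v)+\tau\mid X=x],\qquad Q_x(v)=\mathbb E[D^2\rho_\tau(\varepsilon-v)\mid X=x]$$

are $C$-Lipschitz in $v$. Since $\psi_x(0)=0$ by (1.1), Lemma 1(c) gives

$$|\mathbb ED\ell(\theta^\circ)[d]|\le C\,\mathbb E[\|v^\circ(X)\|\,\|dX\|]\le C\mathcal A\|d\|_\Gamma.\tag{5.5}$$

(a) The bound on $G_0$ follows from (5.5) and the Lipschitz property. The bound on $G_l$ follows from (5.4), B3 and Hölder's inequality, because $l<p$. Next, (5.4) gives

$$\|g_l[d_1,\dots,d_l]\|_\Gamma\le CI_l(1+R_{\bar\theta}^{-l})|\xi(X)|\prod_{i=1}^l\|d_iX\|.$$

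If $2l\le p$, the conditional mean of $I_lR_{\bar\theta}^{-2l}$ given $X$ is at most $M$. Otherwise $I_lR_{\bar\theta}^{-2l}\le h^{2-2l}R_{\bar\theta}^{-2}$. Hölder's inequality and Lemma 1(a) now give the second-moment bounds.

(b) Self-adjointness is the symmetry of second derivatives. By (5.1), (5.2) and B4,

$$Q_x(0)[v,v]=\mathbb E\Big[\frac{\|v_\perp\|^2}{\|\varepsilon\|}\,\Big|\,X=x\Big]\ge\gamma\big(\mathbb E[\mathbb I_{\mathcal E}\|v_\perp\|\mid X=x]\big)^2\ge\frac{\gamma^5}4\|v\|^2.$$

Let $J=D\mathcal O_{\theta^\circ}(X)[d]$. If $\|X\|\le2M^3$, then $|\langle\theta_i^\circ,X\rangle|\le2M^4$ for all $i$, so $\|J\|\ge\gamma\|dX\|$. Lemma 1(b), applied to each $d_i$, gives $\mathbb E\|J\|^2\ge c\|d\|_\Sigma^2$. Therefore

$$
\begin{aligned}
\mathbb ED^2\ell(\theta^\circ)[d,d]&=\mathbb E\,Q_X(v^\circ(X))[J,J]-\mathbb E\big\langle\psi_X(v^\circ(X)),D^2\mathcal O_{\theta^\circ}(X)[d,d]\big\rangle\\
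&\ge c\|d\|_\Sigma^2-C\,\mathbb E[\|v^\circ(X)\|\,\|dX\|^2]\ \ge\ (c-C\mathcal A)\|d\|_\Sigma^2.
\end{aligned}
$$

Moving from $\theta^\circ$ to $\bar\theta$ changes the mean Hessian by at most $Ce$. This proves (b).

(c) Fix $d_0$ with $\|d_0\|_\Gamma=1$. Put $w=\|\Delta X\|$, $R=R_{\bar\theta}$ and

$$\mathcal R=D\ell(\theta^\circ)[d_0]-\sum_{l=0}^q\frac1{l!}D^{l+1}\ell(\bar\theta)[d_0,\Delta^l].$$

We claim that

$$|\mathcal R|\le C\{w^{q+1}+(w/R)^p\}\|d_0X\|.\tag{5.6}$$

If $R\ge2Mw$, the residual norm is at least $R/2$ on the segment from $\bar\theta$ to $\theta^\circ$. Then (5.6) follows from Taylor's theorem, (5.4) and $q+1\ge p$.

If $R<2Mw$, bound each term of $\mathcal R$ separately by (5.4). For $0\le l\le q$ we have $(w/R)^l\le C(w/R)^p$ and $w^l\le1+w^{q+1}$, which again gives (5.6).

By B3 and Lemma 1(a), $\mathbb E|\mathcal R|\le Ce^p$. It remains to account for the indicators $I_l$, which matter only for $l_0\le l\le q$. For these $l$,

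$$\mathbb E[(1+R^{-l})\mathbb I\{R\le h\}\mid X]\le2Mh^{p-l}.$$

Inserting $I_l$ therefore changes the mean of the $l$th term by at most $Ch^{p-l}e^l\le C(e^p+h^{p-l_0}e^{l_0})$. Together with (5.5), this proves (c). $\square$

**Lemma 5.** *Suppose that $h$ is below a sufficiently small constant and that $e+\mathcal A\le\varrho$. Let $\hat d_j$ be the output of $\mathrm{Step}(j)$. Then*

$$\mathbb E\|\hat d_q\|_\Gamma^2\le C(e+\mathcal A+h)^2,\qquad\|\mathbb E\hat d_q-\Delta\|_\Gamma\le C\zeta,$$

*where $\zeta=\mathcal A+e^p+h^{p-l_0}e^{l_0}+\exp(-\mu/h)$.*

*Proof.* All norms in this proof are $\Gamma$-norms. For small $h$, Lemma 4 gives $\mu I\preceq H\preceq\eta^{-1}I$.

Consider Step 3 of Algorithm 2, conditionally on $b$. Separating the conditional mean from the conditional variance, and using Lemma 4(a), we get

$$\mathbb E[\|w_i\|^2\mid w_{i-1},b]\le(1-\eta\mu)\|w_{i-1}\|^2+\frac\eta\mu\|b\|^2+C\eta^2L\|w_{i-1}\|^2 .$$

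Since $\eta L=h$, the last coefficient is at most $\eta\mu/2$ for small $h$. Hence

$$\mathbb E[\|w_m\|^2\mid b]\le2\|b\|^2/\mu^2,\qquad\mathbb E[w_m\mid b]=(I-E_m)H^{-1}b,\tag{5.7}$$

where $E_m=(I-\eta H)^m$ satisfies $0\preceq E_m\preceq\exp(-\mu/h)I$.

*Second moments.* Put $\delta=e+\mathcal A+h\le2\varrho$. Suppose that $\mathbb E\|\hat d_{j-1}\|^2\le C\delta^2$, which is true for $j=1$. The $d^{(i)}$ are independent of one another and of the data in Step 2. Lemma 4(a) and $L/m=h^2$ give

$$\mathbb E\|b\|^2\le C\Big\{\delta^2+\sum_{l=2}^q(1+h^{4-2l})\delta^{2l}\Big\}\le C\delta^2.$$

The last step uses $h^{4-2l}\varrho^{2l-2}=h^{2-(2l-2)/(q+1)}\le1$. By (5.7), $\mathbb E\|\hat d_j\|^2\le C\delta^2$. The induction has only $q$ steps, so the constants stay bounded.

*Means.* Define

$$\Psi(d)=-H^{-1}\Big(G_0+\sum_{l=2}^q\frac1{l!}G_l[d^l]\Big).$$

Independence, multilinearity and (5.7) give the exact recursion

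$$\mathbb E\hat d_j=(I-E_m)\Psi(\mathbb E\hat d_{j-1}).$$

By Lemma 4(c), $\|\Psi(\Delta)-\Delta\|\le C\zeta$. Since $\Psi$ has no linear term, for bounded $d$ we have

$$\|\Psi(d)-\Psi(\Delta)\|\le C(e+\|d-\Delta\|)\|d-\Delta\|.$$

The means $\mathbb E\hat d_j$ are bounded by the second-moment estimate. Thus $y_j=\|\mathbb E\hat d_j-\Delta\|$ satisfies

$$y_0=e,\qquad y_j\le C\zeta+C(e+y_{j-1})y_{j-1}.$$

As $e\le1$ and $\zeta\le C$, induction gives $y_j\le C(\zeta+e^{j+1})$. Finally, $e^{q+1}\le e^p\le\zeta$. $\square$

## 6 Proofs of the Main Theorems

### 6.1 Proof of Theorem 1

Adjoin to each observation a copy $\varepsilon'$ as in B4. Let $\chi$ be the indicator of $\mathcal E\cap\{\|X\|\le2M^3\}$. We have

$$\rho_\tau(\varepsilon-v)-\rho_\tau(\varepsilon)=\mathcal B(v)-\langle u+\tau,v\rangle .$$

Since $\theta^\circ\in\Theta$, (2.1) implies

$$\mathbb P_n\mathcal B(v_{\hat\theta}+v^\circ)\le\mathbb P_n\mathcal B(v^\circ)+\mathbb P_n\langle u+\tau,v_{\hat\theta}\rangle+L/n.\tag{6.1}$$

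Define the nonnegative variables

$$U(r)=\sup\mathbb P_n\langle u+\tau,v_\theta\rangle+\sup\mathbb P_n\{-\chi Z(v_\theta)\},\qquad U_0=\sup_{a\in V,\ \|a\|_\Sigma\le1}(P-\mathbb P_n)\chi|\langle a,X\rangle|.$$

The suprema in $U(r)$ are over $\theta\in\mathcal S$ with $\|\theta-\theta^\circ\|_\Sigma\le r$. Both of these processes are centered, by (1.1) and (5.1). Symmetrization and Lemma 3 give $\mathbb EU(r)\le Cr\sqrt{L/n}$. Symmetrization and scalar contraction give $\mathbb EU_0\le2\sqrt{L/n}$.

The event $\mathcal F=\{U_0\le\gamma/(4M^2)\}$ therefore has probability at least $1-C\sqrt{L/n}$. By B4 and Lemma 1(b), on $\mathcal F$,

$$\mathbb P_n\chi|\langle a,X\rangle|\ge\frac{\gamma}{4M^2}\|a\|_\Sigma\qquad\text{for all }a\in V.$$

By B2 and Minkowski's inequality, it follows that for all $\theta\in\Theta$,

$$\mathbb P_n\chi\|v_\theta\|\ge\gamma\Big\{\sum_i\big(\mathbb P_n\chi|\langle\theta_i-\theta_i^\circ,X\rangle|\big)^2\Big\}^{1/2}\ge\frac{\gamma^2}{4M^2}\|\theta-\theta^\circ\|_\Sigma.\tag{6.2}$$

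Put $\hat r=\|\hat\theta-\theta^\circ\|_\Sigma\le2M^{3/2}$ and $c_1=\gamma^3/(16M^2)$. Apply (5.3) where $\chi=1$, and use $\mathcal B\ge0$ elsewhere. By (6.2), on $\mathcal F$ the left side of (6.1) is at least

$$c_1\kappa\hat r-\frac{\kappa^2}{2\gamma}-2\kappa\,\mathbb P_n\|v^\circ\|-U(\hat r)$$

for every $\kappa\in[0,\gamma/2]$. Choose $\kappa=c_2\hat r$ with $c_2=\min\{\gamma c_1,\gamma/(4M^{3/2})\}$. Young's inequality then gives

$$c\hat r^2\le2U(\hat r)+B_n,\qquad B_n=\mathbb P_n\mathcal B(v^\circ)+C\,\mathbb P_n\|v^\circ\|^2+L/n .$$

Let $\delta=\sqrt{L/n}+\mathcal A$. Lemmas 1 and 2 and B3 give $\mathbb EB_n\le C\delta^2$. Since $U$ is nondecreasing, Markov's inequality yields

$$\mathbb P\big(\mathcal F,\ 2^jx\delta<\hat r\le2^{j+1}x\delta\big)\le\frac{C(2^jx+1)\delta^2}{4^jx^2\delta^2}\le\frac C{2^jx}.$$

Summing over $j\ge0$ gives $\mathbb P(\hat r>x\delta)\le C/x+C\sqrt{L/n}$. This event is empty unless $x\delta\le2M^{3/2}$, and in that case $\sqrt{L/n}\le C/x$. $\square$

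### 6.2 Proof of Theorem 2

Let $P_0$ project onto $L/2$ leading eigenfunctions of $\Sigma$. For a positive trace-class operator $B$,

$$\lambda_{L+1}(B)\le\frac2L\sum_{j>L/2}\lambda_j(B)\le\frac2L\operatorname{tr}\{B(I-P_0)\}.$$

Applying this to the local truncations and to the central truncation gives

$$0\preceq\hat\Sigma-W\preceq\frac4L\operatorname{tr}\{\hat\Sigma(I-P_0)\}\,I.\tag{6.3}$$

The trace has mean $\sum_{j>L/2}\lambda_j$. By Lemma 1(a), its variance is at most $C/N$ times its squared mean. We also have $\mathbb E\|\hat\Sigma-\Sigma\|_{\rm HS}^2\le C/N$ and

$$\mathbb E\|(\hat\Sigma-\Sigma)(\Sigma+\lambda)^{-1}\|_{\rm HS}^2\le\frac CN\mathbb E\big[\|X\|^2\|(\Sigma+\lambda)^{-1}X\|^2\big]\le\frac C{N\lambda}\sum_j\frac{\lambda_j}{\lambda_j+\lambda}\le\frac{CL}{N\lambda}.$$

Thus, with the probability stated in the theorem,

$$0\preceq\hat\Sigma-W\preceq\lambda I,\qquad\|\hat\Sigma-\Sigma\|_{\rm HS}\le1,\qquad\|(\hat\Sigma-\Sigma)(\Sigma+\lambda)^{-1}\|\le\tfrac14.$$

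We work on this event. The last inequality implies

$$\tfrac34\|(\Sigma+\lambda)a\|\le\|(\hat\Sigma+\lambda)a\|\le\tfrac54\|(\Sigma+\lambda)a\|.\tag{6.4}$$

The Löwner–Heinz inequality states that $0\preceq B\preceq B'$ implies $B^r\preceq B'^r$ for $0<r\le1$. It turns (6.4) into

$$\tfrac34(\Sigma+\lambda)\preceq\hat\Sigma+\lambda\preceq\tfrac54(\Sigma+\lambda).\tag{6.5}$$

*Vectors in $V$.* For every $a$,

$$\|Aa-\hat\Sigma^{T_0}a\|\le\lambda\|\hat\Sigma^{T_0-1}a\|.\tag{6.6}$$

Consequently $A^*A\preceq2(\hat\Sigma+\lambda)^{2T_0}$, and so $(A^*A)^{1/(2T_0)}\preceq\sqrt2(\hat\Sigma+\lambda)$.

For a unit vector $a\in V$, put $y=\langle a,\hat\Sigma a\rangle$. The definition of $V$ gives $5\lambda\le\sqrt2(y+\lambda)$, so $y\ge2\lambda$. It follows that $y/2\le\|a\|_\Gamma^2\le y$. By (6.5), $7y/10\le\|a\|_\Sigma^2\le3y/2$. These bounds prove (1.2) and $\lambda_V\ge\lambda$.

*Vectors orthogonal to $V$.* Let $a\perp V$ be a unit vector, and now put $y=\|\hat\Sigma^{T_0}a\|^{1/T_0}$. Jensen's inequality gives $\|\hat\Sigma^sa\|\le y^s$ for $0\le s\le T_0$. By (6.6),

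$$y^{T_0}\le(5\lambda)^{T_0}+\lambda y^{T_0-1},$$

which forces $y\le6\lambda$. Now (6.4) gives $\|\Sigma a\|\le10\lambda$, and Jensen's inequality proves (4.1) for $s\le1$.

For $1<s\le T_0$,

$$\|\Sigma^sa\|\le(6\lambda)^s+\|\Sigma^s-\hat\Sigma^s\|_{\rm HS}\le(6\lambda)^s+C\|\Sigma-\hat\Sigma\|_{\rm HS}.$$

For the last step, expand in eigenbases $(e_i)$ and $(\hat e_j)$ of the two operators. Then $\|\Sigma^s-\hat\Sigma^s\|_{\rm HS}^2=\sum_{i,j}(\lambda_i^s-\hat\lambda_j^s)^2\langle e_i,\hat e_j\rangle^2$, and all eigenvalues are at most $M+1$. $\square$

### 6.3 Proof of Theorem 3

Condition on a sieve satisfying (1.2). Note that $h\asymp\sqrt{L/n}\to0$ and $h=o(\varrho)$. Put

$$e_t=\|\theta^{(t)}-\theta^\circ\|_\Gamma,\qquad a=\mathcal A+h/\sqrt K,\qquad\nu_0=1.$$

Then $\nu_t=p+l_0(\nu_{t-1}-1)$. We show by induction that

$$e_t=O_p(a+h^{\nu_t}).\tag{6.7}$$

For $t=0$ this is Theorem 1.

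Suppose (6.7) holds at $t-1$. Condition on the past, on the event $e=e_{t-1}\le B(a+h^{\nu_{t-1}})$. This event has probability arbitrarily close to one when $B$ is large, and on it $e\le B(\mathcal A+2h)$. Below, $C_B$ may also depend on $B$.

*Case 1: $e+\mathcal A>\varrho$.* Since $h=o(\varrho)$, for large $n$ we have $h\le\varrho\le C_B\mathcal A$. The update has norm at most $\varrho$, so $e_t\le e+\varrho\le C_B\mathcal A$.

*Case 2: $e+\mathcal A\le\varrho$.* The ball in Algorithm 3 contains $\Delta$, so the projection cannot increase the distance to $\Delta$. The $K$ outputs are conditionally independent and identically distributed. Lemma 5 gives

$$\big(\mathbb E[e_t^2\mid\text{past}]\big)^{1/2}\le C\Big\{\mathcal A+e^p+h^{p-l_0}e^{l_0}+\exp(-\mu/h)+\frac{e+\mathcal A+h}{\sqrt K}\Big\}.$$

The last term is at most $C_Ba$, and $\exp(-\mu/h)\le Ch^{\nu_t}$. Since $a\le2$ and $1\le l_0\le p$,

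$$e^p+h^{p-l_0}e^{l_0}\le C_B\big(a+h^{p\nu_{t-1}}+h^{p+l_0(\nu_{t-1}-1)}\big)\le C_B(a+h^{\nu_t}).$$

Markov's inequality completes the induction.

At $t=T$, (6.7) gives $\|\theta^{(T)}-\theta^\circ\|_\Sigma=O_p(\delta_N)$. Both conclusions now follow from Lemma 1(c). For the second, use $\|d\|_2\le\lambda_V^{-1/2}\|d\|_\Sigma$ on $\mathcal S$ and $\lambda_V\le M$. All bounds are uniform over laws and sieves satisfying the assumptions. $\square$

### 6.4 Proof of Theorem 4

(a) The chosen $\lambda$ satisfies the condition of Theorem 2, and $L/N\asymp\lambda^{2s+1}$. Hence $L/(N\lambda)\to0$ and $N^{-1/2}=O(\lambda^s)$. By (4.1),

$$\|\theta^*-\theta^\circ\|_2\le M\|(I-\Pi)\Sigma^s\|=O_p(\lambda^s).$$

Each $\theta_i^*-\theta_i^\circ$ is orthogonal to $V$. Applying (4.1) with exponent $1/2$ gives $\mathcal A=O_p(\lambda^{s+1/2})$.

The condition on $K$ gives $(L/n)^{\nu_T}=O(L/N)$, so $\delta_N=O_p(\lambda^{s+1/2})$. With probability tending to one, (1.2) holds and $\lambda_V\ge\lambda\asymp L_N^{-\alpha}$. Theorem 3 now yields (4.2).

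(b) Let $X$ be centered Gaussian with covariance $\sum_jj^{-\alpha}e_j\otimes e_j$, where $(e_j)$ is an orthonormal basis of $\mathcal H_X$. Let $G$ be an independent centered Gaussian element with covariance $\sum_ii^{-2}\phi_i\otimes\phi_i$.

The function $y\mapsto\mathbb E\rho_\tau(G-y)$ is convex, continuous and coercive, so it has a minimizer $y_\tau$. Since $G$ has no atoms, $\varepsilon=G-y_\tau$ satisfies (1.1). For large $M$ and small $\gamma$, the conditions on $X$ and $\varepsilon$ in B1, B3 and B4 hold, as noted in Section 1.1.

Let $J=\lceil L_N\rceil$. For $\omega\in\{0,1\}^J$, put

$$\theta_1^\omega=c_0J^{-s\alpha-1/2}\sum_{j=1}^J\omega_je_{J+j},\qquad\mathcal O^\omega(x)=f_1(\langle\theta_1^\omega,x\rangle)\phi_1,$$

and let $P_\omega$ be the law of $(X,\mathcal O^\omega(X)+\varepsilon)$. We have $\|\Sigma^{-s}\theta_1^\omega\|\le2^{s\alpha}c_0$, so $P_\omega\in\mathcal P$ for small $c_0$.

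Only the first response coordinate is shifted, and its noise has unit variance. Therefore

$$\mathrm{KL}(P_\omega^{\otimes N},P_0^{\otimes N})\le\tfrac12NM^2\|\theta_1^\omega\|_\Sigma^2\le\tfrac12M^2c_0^2J.\tag{6.8}$$

For $J\ge8$, the Varshamov–Gilbert bound provides at least $2^{J/8}$ vectors $\omega$ at pairwise Hamming distance at least $J/8$ (Tsybakov, 2009, Lemma 2.9). For any two of them, B2 and Lemma 1(b) give

$$\|\mathcal O^\omega-\mathcal O^{\omega'}\|_{\mathcal X}\ge\gamma\|\theta_1^\omega-\theta_1^{\omega'}\|\ge cc_0J^{-s\alpha},$$

$$\|\mathcal O^\omega-\mathcal O^{\omega'}\|_P\ge\frac\gamma{2M^2}\|\theta_1^\omega-\theta_1^{\omega'}\|_\Sigma\ge cc_0J^{-(s+1/2)\alpha}.$$

By Fano's inequality and (6.8), every test among these laws has maximal error probability at least

$$1-\frac{M^2c_0^2J/2+\log2}{(J/8)\log2}.$$

This exceeds $1/2$ for small $c_0$ and large $N$. An estimator whose error is below half the separation would identify $\omega$, so both lower bounds follow. $\square$

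## 7 Proof of Corollary 1

Let $\hat\Sigma_Y$ and $W_Y$ be the response versions of $\hat\Sigma$ and $W$. The deterministic bound (6.3) and the choice of $L'$ give $\mathbb E\|\hat\Sigma_Y-W_Y\|\le4N^{-1/2}$. The fourth moment of $Y$ gives $\|\hat\Sigma_Y-\Sigma_Y\|=O_p(N^{-1/2})$.

For sign-aligned eigenfunctions, Lemma 4.3 of Bosq (2000) states that

$$\|\tilde\phi_i-\phi_i\|\le2\sqrt2\,\|W_Y-\Sigma_Y\|/\mathrm{gap}_i .$$

The summability assumption therefore gives $\beta=O_p(N^{-1/2})$. Truncating at $L_Y$ adds at most $C\sqrt{L/N}$ to both $\mathcal A$ and $\|\theta^*-\theta^\circ\|_2$. These two quantities thus have the same orders as in the proof of Theorem 4(a), and Theorem 3 gives (4.2). $\square$

## Bibliography

Agarwal, N., B. Bullins, and E. Hazan (2017). Second-order stochastic optimization for machine learning in linear time. *Journal of Machine Learning Research 18*.

Bhaskara, A. and M. Wijewardena (2019). On distributed averaging for stochastic k-PCA. *Advances in Neural Information Processing Systems 32*.

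Bosq, D. (2000). *Linear Processes in Function Spaces*. Springer.

Bullins, B., K. K. Patel, O. Shamir, N. Srebro, and B. Woodworth (2021). A stochastic Newton algorithm for distributed convex optimization. arXiv:2110.02954.

Cardot, H., P. Cénac, and P.-A. Zitt (2013). Efficient and fast estimation of the geometric median in Hilbert spaces with an averaged stochastic gradient algorithm. *Bernoulli 19*, 18–43.

Chakraborty, A. and P. Chaudhuri (2014). The spatial distribution in infinite dimensional spaces and related quantiles and depths. *Annals of Statistics 42*, 1203–1231.

Chang, J., Y. Jiang, L. Yang, and W.-X. Zhou (2026). Communication-efficient distributed quantile regression via signed voting. arXiv:2611.40929.

Chaudhuri, P. (1996). On a geometric notion of quantiles for multivariate data. *Journal of the American Statistical Association 91*, 862–872.

Chowdhury, J. and P. Chaudhuri (2019). Nonparametric depth and quantile regression for functional data. *Bernoulli 25*, 395–423.

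Fan, J., Y. Guo, and K. Wang (2023). Communication-efficient accurate statistical estimation. *Journal of the American Statistical Association 118*, 1000–1010.

Halko, N., P.-G. Martinsson, and J. A. Tropp (2011). Finding structure with randomness. *SIAM Review 53*, 217–288.

Hall, P. and J. L. Horowitz (2007). Methodology and convergence rates for functional linear regression. *Annals of Statistics 35*, 70–91.

Imaizumi, M. and K. Kato (2018). PCA-based estimation for functional linear regression with functional responses. *Journal of Multivariate Analysis 163*, 15–36.

Jordan, M. I., J. D. Lee, and Y. Yang (2019). Communication-efficient distributed statistical inference. *Journal of the American Statistical Association 114*, 668–681.

Koltchinskii, V. and M. Li (2023). Functional estimation in high-dimensional and infinite-dimensional models. Preprint.

Li, B., A. T. K. Wan, M. Yu, and Y. Zhou. Function-on-function geometric quantile regression with a distributed extension. Manuscript and supplementary material.

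Liang, T., A. Rakhlin, and K. Sridharan (2015). Learning with square loss: Localization through offset Rademacher complexity. *Conference on Learning Theory*.

Maurer, A. (2016). A vector-contraction inequality for Rademacher complexities. *Algorithmic Learning Theory*.

Meir, R. and T. Zhang (2003). Generalization error bounds for Bayesian mixture algorithms. *Journal of Machine Learning Research 4*, 839–860.

Mendelson, S. (2015). Learning without concentration. *Journal of the ACM 62*(3).

Meunier, D., Z. Shen, M. Mollenhauer, A. Gretton, and Z. Li (2024). Optimal rates for vector-valued spectral regularization learning algorithms. arXiv:2405.14778.

Tan, K. M., H. Battey, and W.-X. Zhou (2022). Communication-constrained distributed quantile regression with optimal statistical guarantees. *Journal of Machine Learning Research 23*.

Tsybakov, A. B. (2009). *Introduction to Nonparametric Estimation*. Springer.

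Zhang, Y., J. C. Duchi, and M. J. Wainwright (2013). Communication-efficient algorithms for statistical optimization. *Journal of Machine Learning Research 14*, 3321–3363.
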